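# DiPOD Converges without an Oracle: The ELBO Regularizer Is an Exact Penalty

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy gradients computed from the ELBO of a diffusion model become biased when the ELBO separates from the log-likelihood. DiPOD (Jiang et al., 2026) counters this with self-distillation. Its guarantee uses an $\varepsilon$-accurate distillation oracle, assumes that the iterates converge, and stops at gradient norm $O(\sqrt\varepsilon)$. We prove that the oracle-free form of DiPOD converges with no error floor, for smooth models whose variational gap can be repaired locally. With a sufficiently large constant regularization weight, the squared policy gradient and the gap both vanish at average rate $O(1/T)$, or $O(1/\sqrt T)$ with sampled gradients. From a tight initialization, every noiseless update improves the true return. We verify the assumptions for tabular masked diffusion with a KL anchor and obtain linear convergence to the global optimum. Without local repair, we show that the best gradient accuracy attainable at a nearly tight model with an $\varepsilon$-oracle is $\Theta(\varepsilon^{1/4})$.

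## 1 Introduction

Reinforcement learning is widely used to post-train diffusion models for reasoning and control. Because their likelihoods are intractable, methods such as FPO (McAllister et al., 2025) and SPG (C. Wang et al., 2025) differentiate an evidence bound. Jiang et al. (2026) observed that these updates can loosen the bound, which then biases later updates. Their remedy, DiPOD, has two goals: **(A)** updates should improve the return, and **(B)** the bound should remain tight.

DiPOD comes in two forms. The *interleaved* form calls a self-distillation oracle between policy updates. The *practical* form, used in their language experiments, adds $\beta$ times the on-policy ELBO gradient to each update. Their theorem covers only the interleaved form. It shows improvement over a full cycle only when the oracle preserves the policy exactly. Its final guarantee, gradient norm $O(\sqrt\varepsilon)$ and gap at most $\varepsilon$, assumes that the iterates converge to a point that the oracle leaves unchanged.

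> We show that the practical form is an **exact penalty method**. Under smoothness and a local repair condition, it achieves (A) and (B) with **no oracle, no convergence hypothesis and no error floor**, for a weight $\beta$ that does not depend on the target accuracy.

**Why exactness is not automatic.** The ELBO term changes the policy, so it competes with the return. The practical update also need not be a gradient, since it ignores how the rollout distribution depends on the parameters. Finally, a smooth penalty usually enforces a constraint only as its weight tends to infinity. We resolve all three difficulties with one inequality, which bounds the gap by the squared gradient of the penalized return.

Our contributions are the following.

- We settle what the oracle can guarantee. Under the assumptions of Jiang et al. and a bounded gap, interleaved DiPOD reaches gradient norm $O(\varepsilon^{1/4})$ and gap $O(\varepsilon)$ in finite time for *every* $\varepsilon$-oracle. No algorithm improves the exponent $1/4$ (Theorem 3.1).
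- We prove monotone improvement and exact convergence for practical DiPOD, with any adequate estimator (Theorem 3.2). This is our main result.
- We verify its assumptions for anchored tabular masked diffusion of any sequence length, where convergence is linear and the limit is globally optimal (Theorem 4.1).

### 1.1 Related Work

**RL with diffusion policies.** Jiang et al. (2026) is the closest work, and we take from it both algorithms and the notion of adequacy. Treating denoising as an MDP gives unbiased gradients but does not control the gap (Black et al., 2023). Hu et al. (2026) and Tang et al. (2026) describe the bias of ELBO ratios and design methods that avoid them. Luo (2026) shows that shifting the reward baseline adds a self-fitting term to the gradient, and removes it with an auxiliary denoiser. With the FPO estimator, DiPOD's regularizer is such a shift. We know of no earlier convergence theorem for this regularized update.

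**Policy gradients.** Global convergence is known for reward-weighted likelihood fitting (Štrupl et al., 2021; Z. Wang et al., 2026) and for softmax policy gradient with a log barrier (Agarwal et al., 2021). These results use exact likelihoods. Our anchor in Section 4 is a weighted form of that barrier.

**Penalties and error bounds.** Shen et al. (2023) obtain exact penalties for bilevel problems from a nonsmooth term, and L. Jiang et al. (2025) exploit flatness of the upper-level objective. Karimi et al. (2016) show that the Polyak–Łojasiewicz (PL) inequality implies quadratic growth, and Rebjock and Boumal (2023) prove a local converse for $C^2$ functions. Proposition A.4 and the first step of Lemma A.5 adapt these two implications. Our telescoping argument is the usual one for nonconvex SGD (Ghadimi and Lan, 2013).

## 2 Preliminaries

**Policy optimization.** We consider an MDP with rewards $r\in[0,1]$, discount $\gamma\in[0,1)$ and horizon $H=1/(1-\gamma)$. Prompt–response training is the case $\gamma=0$. Let $\rho_\theta(o,a)=d_\theta(o)\pi_\theta(a|o)$ be the normalized discounted occupancy of $\pi_\theta$. The return is $J(\theta)=H\,\mathbb E_{\rho_\theta}[r]$, and $J^*=\sup_\theta J(\theta)$.

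**Variational gap.** Write $\mathrm{ELBO}_\theta(a|o)=\log\pi_\theta(a|o)-D_\theta(o,a)$, where $D_\theta\ge0$. The on-policy gap is
$$\Delta(\theta)=\mathbb E_{\rho_\theta}[D_\theta].$$
We call $\theta$ *tight* if $\Delta(\theta)=0$. The model class is *realizable* if each $\pi_\theta$ agrees, $d_\theta$-almost everywhere, with the policy of some tight parameter.

**Definition 2.1 (Adequate estimator).** An estimator $g_\theta$ with mean $G(\theta)=\mathbb E_{\rho_\theta}[g_\theta]$ is *adequate* if $\|G(\theta)-\nabla J(\theta)\|\le c_g\sqrt{\Delta(\theta)}$.

This is the quantitative notion of Jiang et al. (2026, Appendix C). They verify it for the FPO estimator $A\,\nabla\mathrm{ELBO}_\theta$ when the advantage $A$ is bounded and $D_\theta(o,a)$ is uniformly smooth in $\theta$. (We absorb the factor $H$ into $A$.) They also verify it for SPG when, in addition, the gap of the evidence upper bound is smooth and has mean $O(\Delta)$.

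**The two forms of DiPOD.** The self-distillation objective at $\theta$ is $F_\theta(\theta')=\mathbb E_{\rho_\theta}[\mathrm{ELBO}_{\theta'}]$. The interleaved form obtains $\bar\theta_k$ from an $\varepsilon$-oracle and then takes a policy step:
$$F_{\theta_k}(\bar\theta_k)\ge\sup F_{\theta_k}-\varepsilon,\qquad \theta_{k+1}=\bar\theta_k+\eta\, G(\bar\theta_k).\tag{1}$$
The practical form, with minibatch noise $\xi_k$, is
$$\theta_{k+1}=\theta_k+\eta\big(V(\theta_k)+\xi_k\big),\qquad V(\theta)=G(\theta)+\beta\,\mathbb E_{\rho_\theta}[\nabla\mathrm{ELBO}_\theta].\tag{2}$$

## 3 Method

We first determine the limits of the oracle formulation. The hard instance then suggests a condition under which the oracle is unnecessary.

### 3.1 The Cost of Inexact Self-Distillation

An $\varepsilon$-oracle may move the policy by $\varepsilon$ in KL divergence, which can cost order $\sqrt\varepsilon$ in return. A policy step gains order $\|\nabla J\|^2$. The two effects balance at $\|\nabla J\|\approx\varepsilon^{1/4}$.

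**Theorem 3.1 (Informal).** *Assume smoothness of $J$, adequacy, realizability and bounded $D_\theta$. For every $\varepsilon$-oracle, update (1) visits a point with $\|\nabla J\|=O(\varepsilon^{1/4})$ and $\Delta=O(\varepsilon)$ within $O(\varepsilon^{-1/2})$ cycles. Under the same assumptions, no algorithm with a finite query budget can guarantee $\|\nabla J\|^2+\Delta=o(\sqrt\varepsilon)$, even with exact likelihood gradients.*

Appendix B contains the formal statements and proofs. The lower bound is consistent with the theorem of Jiang et al. It shows that their convergence hypothesis cannot simply be dropped. In the hard instance every policy has a tight representation, but for the best policies it lies far away in parameter space.

### 3.2 Removing the Error Floor through an Exact Penalty

We therefore ask that the gap be repairable nearby. **Local repair** means that within distance $\kappa\sqrt{\Delta(\theta)}$ of $\theta$ there is a parameter $\theta^\dagger$ with at most half the gap and no smaller return. The algorithm never computes $\theta^\dagger$.

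For a realizable class, local repair follows from a PL inequality for self-distillation (Proposition A.4). This is the standard condition under which gradient ascent would implement the oracle at a linear rate.

**Key idea: test the gradient along the repair direction.** Consider the penalized return
$$\Phi(\theta)=J(\theta)-\beta\,\Delta(\theta).$$
Along $\theta^\dagger-\theta$, the derivative of $-\beta\Delta$ is at least a constant times $\beta\Delta$, while the derivative of $J$ is at least $-O(\Delta)$. This direction has length $O(\sqrt\Delta)$, so for large $\beta$,
$$\|\nabla\Phi\|\ge\frac{\beta\sqrt\Delta}{4\kappa}.$$
Stationary points of $\Phi$ with small gap are therefore tight, and hence stationary for $J$.

The same inequality controls the difference between $V$ and $\nabla\Phi$. This difference consists of the estimator bias, of size $O(\sqrt\Delta)$, and a distribution-shift term, of size $O(\beta\Delta^{3/4})$. Both are small relative to $\|\nabla\Phi\|$ when $\beta$ is large and the gap is small. So the update increases $\Phi$, which in turn keeps the gap small.

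**Theorem 3.2 (Informal).** *Assume smoothness, adequacy and local repair. Run update (2) from a nearly tight model, with a sufficiently large constant $\beta$ and a suitable step size.*

- ***(A)** If the initial model is tight and there is no noise, every update strictly increases the true return unless $\nabla J=0$ and $\Delta=0$.*
- ***(B)** Without noise, $\nabla J(\theta_k)\to0$ and $\Delta(\theta_k)\to0$, and the average of $\|\nabla J\|^2+\Delta$ over $T$ steps is $O(1/T)$. With noise of bounded variance, this average is $O(1/\sqrt T)$ at any fixed confidence level.*

*If repair is possible only for gaps above $\varepsilon_0$, the averaged bounds hold with an additional term $O(\varepsilon_0)$.*

The formal version is Theorem A.7. Its last clause covers classes that are not exactly realizable. It gives gradient norm $O(\sqrt{\varepsilon_0})$ and gap $O(\varepsilon_0)$ in finite time, where $\varepsilon_0$ is a property of the model class rather than of an inner solver.

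## 4 Application: Masked Diffusion Post-training

**Setup.** Take $\gamma=0$, finitely many prompts $o$ with probabilities $d(o)>0$, and responses $a\in\mathcal V^n$ over a finite vocabulary. The sampler reveals one token at a time in a uniformly random order $\omega$. It has one free logit vector for each prompt, partial response and masked position. We normalize each vector to sum to zero, which gradient updates preserve.

Let $p^\omega_\theta(a|o)$ be the probability of generating $a$ in order $\omega$. The policy and its standard ELBO (Hoogeboom et al., 2022) are
$$\pi_\theta=\mathbb E_\omega[p_\theta^\omega],\qquad \mathrm{ELBO}_\theta=\mathbb E_\omega[\log p_\theta^\omega].$$
This extends the two-token model used by Jiang et al. to any length and vocabulary.

Fix $\lambda>0$ and a reference policy $\pi_{\rm ref}$ of full support. In this section the objective and its estimator are
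$$J=\mathbb E_{\rho_\theta}[r]-\lambda\,\mathbb E_{d}\,\mathrm{KL}(\pi_{\rm ref}\|\pi_\theta),\qquad G=\mathbb E_{\rho_\theta}[A\,\nabla\mathrm{ELBO}_\theta]+\lambda\,\mathbb E_{d,\pi_{\rm ref}}[\nabla\mathrm{ELBO}_\theta],$$
where $A=r-\mathbb E_{\pi_\theta}[r\mid o]$. The update needs only samples, rewards and ELBO gradients.

**Results.** Here every regularity assumption can be proved (Appendix C).

**Theorem 4.1.** *For every tight $\theta_0$ there are $\beta_1,L<\infty$ with the following property. For $\beta\ge\beta_1$ and $0<\eta\le1/(4\beta L)$, the noiseless update (2) strictly increases $J$ at every non-optimal iterate. The quantities*
$$J^*-J(\theta_k),\qquad \Delta(\theta_k),\qquad \|\pi_{\theta_k}-\pi_\lambda\|$$
*tend to zero geometrically, where $\pi_\lambda$ is the unique maximizer of the anchored objective over all policies. On every prompt, the expected reward of $\pi_\lambda$ is at least $\max_a r(o,a)-\lambda$.*

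## 5 Conclusion

When the variational gap can be repaired locally, a constant ELBO regularizer drives both the gap and the true policy gradient to zero. When it cannot, an $\varepsilon$-oracle leaves a worst-case gradient floor of order $\varepsilon^{1/4}$.

Our thresholds on $\beta$ are conservative and do not explain the value $0.05$ used by Jiang et al. The constants in Theorem 4.1 depend on the instance, and its proof needs $\lambda>0$. Like the original analysis, ours assumes that rollouts come from the policy whose ELBO is optimized. Small $\beta$ and mismatched samplers remain open.

## A Theoretical Analysis of Practical DiPOD

### A.1 Setup and Assumptions

Except in Proposition A.4, $J$ may be any objective that is bounded above. Fix $R,\Delta_0>0$ and let
$$\Omega=\{\theta:\ J(\theta)\ge J^*-4R,\ \ \Delta(\theta)\le\Delta_0\}.$$
Whenever $\theta_k\in\Omega$, we assume that $\xi_k$ has mean zero and second moment at most $\sigma^2$, conditionally on the past. The value of $\sigma$ may depend on $\beta$.

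**Assumption A.1 (Smoothness).** On every closed unit ball centered in $\Omega$, $J$ is $C^2$ and $\Delta$ is $C^3$, with operator norms
$$\|\nabla^2J\|\le L_J,\qquad\|\nabla^2\Delta\|\le L,\qquad\|\nabla^3\Delta\|\le M.$$
On $\Omega$, the integrals $\int\rho_\theta D_\theta$ and $\int\pi_\theta(a|o)\,da$ can be differentiated under the integral sign, and $\mathbb E_{\rho_\theta}[D_\theta\|\nabla\log\rho_\theta\|^4]\le B^4$. We take $L,M,B\ge1$.

**Assumption A.2 (Adequacy).** On $\Omega$, $\|G-\nabla J\|\le c_g\sqrt\Delta$.

**Assumption A.3 (Local Repair).** There are $\kappa\ge1$ and $\varepsilon_0\ge0$ such that every $\theta\in\Omega$ with $\Delta(\theta)>\varepsilon_0$ admits a $\theta^\dagger$ with
$$\|\theta^\dagger-\theta\|\le\kappa\sqrt{\Delta(\theta)},\qquad\Delta(\theta^\dagger)\le\tfrac12\Delta(\theta),\qquad J(\theta^\dagger)\ge J(\theta).$$

Two facts connect the last assumption with self-distillation. First, for a realizable class, the proof of the self-distillation lemma of Jiang et al. (2026, Appendix C) gives
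$$\sup F_\theta-F_\theta(\theta')=\mathbb E_{d_\theta}\mathrm{KL}(\pi_\theta\|\pi_{\theta'})+\mathbb E_{\rho_\theta}[D_{\theta'}].\tag{3}$$
Second,
$$\mathrm{KL}(\rho_\theta\|\rho_{\theta'})\le H\,\mathbb E_{d_\theta}\mathrm{KL}(\pi_\theta\|\pi_{\theta'}).\tag{4}$$
To see (4), stop the trajectory at an independent time that equals $t$ with probability $(1-\gamma)\gamma^t$. By the chain rule, the right side is the KL divergence between the stopped trajectories. Their final pairs have laws $\rho_\theta$ and $\rho_{\theta'}$, so data processing applies.

**Proposition A.4 (PL self-distillation gives local repair).** *Let $J$ be the return and let the class be realizable. Suppose that for each $\theta\in\Omega$, on the closed unit ball around $\theta$, $F_\theta$ is $C^2$ and $\|\nabla F_\theta\|^2\ge2m(\sup F_\theta-F_\theta)$. If $\Delta_0<m/2$, then Assumption A.3 holds with $\varepsilon_0=0$ and $\kappa=\max\{1,\sqrt{2/m}\}$.*

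*Proof.* Follow the flow $\dot\vartheta=\nabla F_\theta(\vartheta)$ from $\theta$, and put $\psi=\sup F_\theta-F_\theta(\vartheta)$. By (3), $\psi(0)=\Delta(\theta)$. While $\vartheta$ is in the ball and $\psi>0$,
$$\dot\psi\le-2m\psi,\qquad \frac{d}{dt}\sqrt\psi=-\frac{\|\dot\vartheta\|^2}{2\sqrt\psi}\le-\sqrt{m/2}\,\|\dot\vartheta\|.$$
The path therefore has length at most $\sqrt{2\Delta(\theta)/m}<1$. It stays in the ball and converges to a point $\theta^\dagger$ with $\psi=0$. By (3) and (4), $\rho_{\theta^\dagger}=\rho_\theta$ and $\Delta(\theta^\dagger)=0$. In particular, the return is unchanged. ∎

### A.2 Performance Guarantee

Suppose that Assumptions A.1–A.3 hold, and set
$$\bar\Delta=\min\{\Delta_0,\ (8M\kappa^3)^{-2},\ (16\kappa B)^{-4}\},\qquad \beta_0=\max\{4L_J\kappa^2,\ 16c_g\kappa,\ 4R/\bar\Delta\}.$$
For $\beta\ge\beta_0$, define
$$\Phi=J-\beta\Delta,\qquad S=\{\Phi\ge J^*-4R\},\qquad \mathcal E=\|\nabla J\|^2+\beta^2\Delta,\qquad \Lambda=2\beta L.$$
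On $S$ we have $J\ge J^*-4R$ and $\Delta\le4R/\beta\le\bar\Delta$. Hence $S\subseteq\Omega$, and $\kappa\sqrt\Delta\le1/256$ on $S$. Also, $\Phi$ is $\Lambda$-smooth on unit balls centered in $S$. We write $v=\nabla\Phi$ and $e=V-v$.

**Lemma A.5 (The penalty is exact).** *On $S$,*
$$\beta^2\Delta\le16\kappa^2\|v\|^2+\beta^2\varepsilon_0,\qquad \mathcal E\le82L\kappa^2\|v\|^2+5L\beta^2\varepsilon_0.$$

*Proof.* The first inequality is trivial if $\Delta=\Delta(\theta)\le\varepsilon_0$. Otherwise let $u=\theta^\dagger-\theta$, so that $\|2u\|<1$.

**Step 1: the gap decreases along $u$.** Put $f(t)=\Delta(\theta+tu)$. The second-order Taylor expansions of $f(1)$ and $f(2)$ at zero have remainders at most $M\|u\|^3/6$ and $8M\|u\|^3/6$. Eliminating $f''(0)$ gives
$$2f'(0)\le4f(1)-f(2)-3f(0)+2M\|u\|^3.$$
Here $f(1)\le\Delta/2$, $f(2)\ge0$, and $2M\|u\|^3\le2M\kappa^3\Delta^{3/2}\le\Delta/4$. Thus $\langle\nabla\Delta,u\rangle\le-3\Delta/8$.

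**Step 2: the return is almost nondecreasing along $u$.** Smoothness gives
$$0\le J(\theta^\dagger)-J(\theta)\le\langle\nabla J,u\rangle+\tfrac12L_J\|u\|^2.$$
Hence $\langle\nabla J,u\rangle\ge-L_J\kappa^2\Delta/2\ge-\beta\Delta/8$. Combining the two steps,
$$\kappa\sqrt\Delta\,\|v\|\ge\langle v,u\rangle\ge\beta\Delta/4,$$
which proves the first inequality.

**Step 3: bound the policy gradient.** At any $\theta\in S$, nonnegativity of the gap gives $0\le\Delta-t\|\nabla\Delta\|+Lt^2/2$ for $t\in(0,1]$. Take $t=\sqrt{2\Delta/L}$, or let $t\downarrow0$ if $\Delta=0$. This yields $\|\nabla\Delta\|^2\le2L\Delta$. Since $\nabla J=v+\beta\nabla\Delta$, we obtain $\mathcal E\le2\|v\|^2+5L\beta^2\Delta$. Now apply the first inequality. ∎

**Lemma A.6 (The update follows $\nabla\Phi$).** *On $S$,*
$$\|e\|\le\big(c_g+\beta B\Delta^{1/4}\big)\sqrt\Delta,\qquad \|e\|^2\le\frac{\|v\|^2}4+\frac{\beta^2\varepsilon_0}{64\kappa^2}.$$
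*Moreover, $\|V\|\le\Lambda$ and $\|v\|^2\le8\Lambda R$.*

*Proof.* The score of $\pi_\theta$ has mean zero, so $\mathbb E_{\rho_\theta}[\nabla\mathrm{ELBO}_\theta]=-\mathbb E_{\rho_\theta}[\nabla D_\theta]$. Also $\nabla\Delta=\mathbb E_{\rho_\theta}[\nabla D_\theta+D_\theta\nabla\log\rho_\theta]$. Therefore
$$e=(G-\nabla J)+\beta\,\mathbb E_{\rho_\theta}[D_\theta\nabla\log\rho_\theta].$$
Hölder's inequality bounds the norm of the last expectation by
$$(\mathbb E D_\theta)^{3/4}\big(\mathbb E[D_\theta\|\nabla\log\rho_\theta\|^4]\big)^{1/4}\le B\Delta^{3/4}.$$
This proves the first bound. The choices of $\beta_0$ and $\bar\Delta$ then give $\|e\|\le\beta\sqrt\Delta/(8\kappa)$, and Lemma A.5 gives the second bound.

A unit step along $v$ shows that $J^*\ge\Phi+\|v\|-\Lambda/2$, so $\|v\|\le4R+\beta L$. Both $4R$ and $\|e\|$ are at most $\beta/2$, hence $\|v\|,\|V\|\le\Lambda$. The step $v/\Lambda$ thus stays in the unit ball, and it gives $J^*\ge\Phi+\|v\|^2/(2\Lambda)$. ∎

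**Theorem A.7 (Practical DiPOD converges).** *Suppose Assumptions A.1–A.3 hold. Run (2) with $\beta\ge\beta_0$ and $0<\eta\le1/(4\beta L)$, starting from a point with $\Phi(\theta_0)\ge J^*-2R$.*

*(i) Let $\eta T\beta^2\varepsilon_0\le\kappa^2R$. With probability at least $1-(16\eta\sigma^2+\Lambda\eta^2\sigma^2T)/R$, we have $\Delta(\theta_k)\le4R/\beta$ for all $k\le T$, and*
$$\frac1T\sum_{k<T}\Big(\|\nabla J(\theta_k)\|^2+\beta^2\Delta(\theta_k)\Big)\le\frac{1320\,L\kappa^2R}{\eta T}.$$

*(ii) If $\sigma=\varepsilon_0=0$, then $\sum_{k\ge0}\mathcal E(\theta_k)\le440L\kappa^2R/\eta$. In particular, $\nabla J(\theta_k)\to0$ and $\Delta(\theta_k)\to0$. If also $\|\nabla J\|^2\ge\mu(J^*-J)$ on $\Omega$ for some $\mu>0$, then*
$$J^*-J(\theta_k)+\beta\Delta(\theta_k)\le2R\Big(1-\frac{\eta\min\{\mu,\beta\}}{220L\kappa^2}\Big)^k.$$

*(iii) There is a $\beta_1\ge\beta_0$, depending only on $L_J,L,M,B,c_g,\kappa,R,\Delta_0$, with the following property. If $\beta\ge\beta_1$, $\sigma=\varepsilon_0=0$ and $\Delta(\theta_0)=0$, then for every $k$,*
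$$J(\theta_{k+1})\ge J(\theta_k)+\frac{\eta}{164L\kappa^2}\Big(\|\nabla J(\theta_k)\|^2+\beta^2\Delta(\theta_k)\Big).$$

The initial condition holds when $J^*-J(\theta_0)\le R$ and $\Delta(\theta_0)\le R/\beta$. To obtain failure probability at most $\delta$ in (i), choose
$$\eta=\min\Big\{\frac1{2\Lambda},\ \frac{\delta R}{32\sigma^2},\ \sqrt{\frac{\delta R}{2\Lambda\sigma^2T}},\ \frac{\kappa^2R}{\beta^2\varepsilon_0T}\Big\},$$
omitting terms with zero denominator. For fixed $\beta$, the bound becomes
$$O\Big(\frac{1+\sigma^2/\delta}{T}+\frac{\sigma}{\sqrt{\delta T}}+\varepsilon_0\Big).$$

*Proof of (i).* A subscript $k$ denotes evaluation at $\theta_k$. Suppose $\theta_k\in S$ and $\eta\|\xi_k\|\le1/2$. By Lemma A.6 the step has length at most one, so
$$\Phi_{k+1}\ge\Phi_k+\eta\langle v_k,V_k+\xi_k\rangle-\Lambda\eta^2\big(\|V_k\|^2+\|\xi_k\|^2\big).$$
We have $\Lambda\eta\le1/2$ and $2\langle v,V\rangle-\|V\|^2=\|v\|^2-\|e\|^2$. Lemma A.6 then gives
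$$\Phi_{k+1}\ge\Phi_k+\frac{3\eta}8\|v_k\|^2-\frac{\eta\beta^2\varepsilon_0}{128\kappa^2}+\eta\langle v_k,\xi_k\rangle-\Lambda\eta^2\|\xi_k\|^2.\tag{5}$$

Let $\tau$ be the first index with $\theta_\tau\notin S$. Consider the two events
$$\Lambda\eta^2\sum_{k<T\wedge\tau}\|\xi_k\|^2\le R$$
and
$$-\eta\sum_{k<n}\langle v_k,\xi_k\rangle\le\frac\eta8\sum_{k<n}\|v_k\|^2+\frac R2\quad\text{for all }n\le T\wedge\tau.$$
Both hold almost surely if $\sigma=0$. Otherwise, Markov's inequality shows that the first fails with probability at most $\Lambda\eta^2\sigma^2T/R$.

For the second we use the inequality of Dubins and Savage (1965). For martingale differences $X_k$ with conditional variances $s_k^2$, and for $a,b>0$, it states that
$$\Pr\Big(\exists n:\ \sum_{k<n}X_k\ge a\sum_{k<n}s_k^2+b\Big)\le\frac1{1+ab}.$$
Take $X_k=-\eta\langle v_k,\xi_k\rangle\mathbf 1_{k<\tau}$, $a=1/(8\eta\sigma^2)$ and $b=R/2$. Since $s_k^2\le\eta^2\sigma^2\|v_k\|^2$ for $k<\tau$, the second event fails with probability at most $16\eta\sigma^2/R$.

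Suppose both events hold. Then $\eta^2\|\xi_k\|^2\le R/\Lambda\le1/4$ for $k<T\wedge\tau$, so (5) applies at those steps. Summing it gives
$$\Phi_{T\wedge\tau}\ge\Phi_0-2R+\frac\eta4\sum_{k<T\wedge\tau}\|v_k\|^2\ge J^*-4R.$$
Thus $\theta_{T\wedge\tau}\in S$, which forces $\tau>T$. Since $\Phi_T\le J^*$, we also get $\sum_{k<T}\|v_k\|^2\le16R/\eta$. By Lemma A.5, the average of $\mathcal E$ is at most $(82\cdot16+5)L\kappa^2R/(\eta T)$. ∎

*Proof of (ii).* By (5), Lemma A.5 and induction, all iterates lie in $S$ and
$$\Phi_{k+1}-\Phi_k\ge\frac{3\eta}8\|v_k\|^2\ge\frac{\eta\,\mathcal E_k}{220L\kappa^2}.$$
Summing proves the first claim. The additional hypothesis gives $\mathcal E\ge\min\{\mu,\beta\}(J^*-\Phi)$, which proves the second. ∎

*Proof of (iii).* An increase in $\Phi$ could come from a decrease in the gap, so we need a separate argument for $J$. Write $w_k=\nabla J(\theta_k)$ and set
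$$h=\eta\beta\le\frac1{4L},\qquad K=10\kappa\sqrt L,\qquad s=256K\kappa^2.$$
Below, constants in $O(\cdot)$ depend only on the quantities listed in (iii). The symbol $o(1)$ denotes a term whose norm is bounded by a function of those quantities and $\beta$ that tends to zero as $\beta\to\infty$. All such bounds are uniform in $k$, $\eta$ and $\theta_0$.

All iterates lie in $S$, so $\Delta_k\le4R/\beta$. Lemmas A.5 and A.6 give
$$\|w_k\|\le K\|v_k\|,\qquad\|e_k\|=o(1)\|v_k\|,\qquad\|v_k\|/\beta=o(1).\tag{6}$$
We prove by induction that, for sufficiently large $\beta$,
$$\langle w_k,v_k\rangle\ge\tfrac34\|v_k\|^2.\tag{7}$$
Since $\theta_0$ minimizes $\Delta$, we have $w_0=v_0$. Now fix $k\ge1$ and assume (7) at all earlier indices.

**Step 1: find a nearby tight point.** Apply Assumption A.3 repeatedly from $\theta_k$, stopping if the gap reaches zero. The resulting points stay in $\Omega$, and the bounds on the step lengths decrease by a factor $\sqrt2$ each time. They converge to a point $\zeta$ with
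$$\|\theta_k-\zeta\|\le4\kappa\sqrt{\Delta_k}\le16\kappa^2\|v_k\|/\beta.\tag{8}$$
This point is interior to the unit ball around $\theta_k$, and $\Delta(\zeta)=0$ by continuity. Hence $\nabla\Delta(\zeta)=0$, and $Q=\nabla^2\Delta(\zeta)$ satisfies $0\preceq Q\preceq LI$.

**Step 2: linearize over a window.** Let $j=\max\{0,k-\lceil s/h\rceil\}$, so that $j<k$ and $(k-j)h\le s+1$. Step $i$ has length at most $\frac32\eta\|v_i\|$, which gives $\|v_{i+1}\|\le(1+3Lh)\|v_i\|$. For $j\le i\le k$ it follows that
$$\|v_i\|=O(\|v_j\|),\qquad\|\theta_i-\zeta\|=O(\|v_j\|/\beta)=o(1).$$
For large $\beta$ these points lie in the unit ball around $\theta_k$, so $\|w_k-w_j\|=o(1)\|v_j\|$. By (7) at index $j$ and by (6),
$$\|v_j\|\le\tfrac43\|w_j\|\le\tfrac43K\|v_k\|+o(1)\|v_j\|.$$
Hence $\|v_j\|\le2K\|v_k\|$ for large $\beta$.

On the segments joining these iterates, $\nabla^2\Phi/\beta=-Q+o(1)$. Therefore
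$$v_{i+1}=(I-hQ)v_i+h\,o(1)\|v_i\|.$$
Let $P=(I-hQ)^{k-j}$, so that $0\preceq P\preceq I$. Unrolling the recursion gives
$$v_k=Pv_j+o(1)\|v_k\|.\tag{9}$$

**Step 3: close the induction.** If $j=0$, then $w_k=v_0+o(1)\|v_k\|$. By (9) and $P\succeq P^2$,
$$\langle w_k,v_k\rangle\ge\|Pv_0\|^2-o(1)\|v_k\|^2\ge(1-o(1))\|v_k\|^2.$$

If $j>0$, then $(k-j)h\ge s$, so $\|QP\|\le\sup_{x\ge0}xe^{-sx}\le1/s$. Put $z=\beta(\theta_k-\zeta)$. By (8) and Taylor's theorem, $\|z\|\le16\kappa^2\|v_k\|$ and
$$w_k-v_k=\beta\nabla\Delta(\theta_k)=Qz+o(1)\|v_k\|.$$
Using (9),
$$|\langle w_k-v_k,v_k\rangle|\le|\langle z,QPv_j\rangle|+o(1)\|v_k\|^2\le\Big(\frac{32K\kappa^2}{s}+o(1)\Big)\|v_k\|^2.$$
Since $32K\kappa^2/s=1/8$, both cases give (7) once $\beta$ exceeds a threshold independent of $k$ and $\eta$.

**Step 4: improve the return.** By (6), (7) and $L_J\eta=o(1)$, for large $\beta$ we have
$$J_{k+1}-J_k\ge\eta\langle w_k,v_k+e_k\rangle-\frac{L_J\eta^2}2\|v_k+e_k\|^2\ge\frac\eta2\|v_k\|^2.$$
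Lemma A.5 completes the proof. ∎

## B Theoretical Analysis of Interleaved DiPOD

**Theorem B.1 (Guarantee for every oracle).** *Suppose the return $J$ is $L_J$-smooth, $G$ is adequate, the class is realizable, and $D_\theta\le D_{\max}$. Run (1) with $0<\eta\le1/L_J$, and let $\bar\varepsilon=2(1+HD_{\max})\varepsilon$. Then $\Delta(\bar\theta_k)\le\bar\varepsilon$ for every $k$, and*
$$\frac1T\sum_{k<T}\|\nabla J(\bar\theta_k)\|^2\le\frac{2H}{\eta T}+\frac{\sqrt{2H^3\varepsilon}}\eta+c_g^2\bar\varepsilon.$$

*Proof.* Let $\rho=\rho_{\theta_k}$ and $\bar\rho=\rho_{\bar\theta_k}$. By (3) and (4), $\mathbb E_\rho[D_{\bar\theta_k}]\le\varepsilon$ and $\mathrm{KL}(\rho\|\bar\rho)\le H\varepsilon$. The bound on the gap follows from
$$\bar\rho\le2\rho+2(\sqrt{\bar\rho}-\sqrt\rho)^2,\qquad\int(\sqrt{\bar\rho}-\sqrt\rho)^2\le\mathrm{KL}(\rho\|\bar\rho).$$
Pinsker's inequality gives $J(\bar\theta_k)\ge J(\theta_k)-H\sqrt{H\varepsilon/2}$. As shown by Jiang et al. (2026, Appendix C), smoothness and adequacy give
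$$J(\theta_{k+1})\ge J(\bar\theta_k)+\frac\eta2\Big(\|\nabla J(\bar\theta_k)\|^2-c_g^2\Delta(\bar\theta_k)\Big).$$
Combine these two inequalities, sum over $k$, and use $0\le J\le H$. ∎

For the lower bound we allow two kinds of query at any parameter $\theta$. A *local query* reveals the entire model on the ball of radius $1/2$ around $\theta$, including exact likelihoods and all derivatives. An *oracle query* returns an $\varepsilon$-maximizer of $F_\theta$.

**Theorem B.2 (The exponent is optimal).** *Let $\varepsilon\in(0,1]$ and $T\in\mathbb N$. For every randomized algorithm making at most $T$ queries, there are a two-token masked diffusion model and a valid $\varepsilon$-oracle such that the algorithm's output $\hat\theta$ satisfies*
$$\|\nabla J(\hat\theta)\|^2+\Delta(\hat\theta)\ge\sqrt\varepsilon/1100$$
*with probability at least $9/10$. With the FPO estimator, the model satisfies the hypotheses of Theorem B.1 and Assumptions A.1–A.2, with absolute constants.*

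*Proof.* **Step 1: construct the models.** Let $\alpha=\varepsilon^{1/4}$. Fix a smooth function $b:\mathbb R\to[0,1]$ supported in $[-1,1]$ with $b(0)=1$. For $N\in\{1,\dots,10(T+1)\}$ and $\theta=(x_1,x_2,y)$, put
$$p=\frac12+\frac{\cos x_1+\cos x_2}{16},\qquad q=\frac{1-b(y-4N)}8\,\sin(x_2-x_1-\alpha).$$
Take $\gamma=0$, one prompt and two binary tokens, revealed in a uniformly random order. The first revealed token is uniform. The second equals it with probability $p+q$ in one order and $p-q$ in the other. The reward is one if the tokens agree and zero otherwise.

The policy depends only on $p$, and $J=p$. The gap is
$$\Delta=-\frac p2\log\Big(1-\frac{q^2}{p^2}\Big)-\frac{1-p}2\log\Big(1-\frac{q^2}{(1-p)^2}\Big)\ge2q^2.$$
All transition probabilities lie in $[1/4,3/4]$, and their derivatives of each order are bounded independently of $\alpha$ and $N$. This gives the boundedness and smoothness hypotheses, and hence adequacy of FPO. Setting $y=4N$ preserves the policy and makes it tight, so the class is realizable.

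**Step 2: define the oracle.** Given a reference with $p=\frac12+\frac18\cos t$, where $t\in[0,\pi]$, return $(t-\alpha/2,\ t+\alpha/2,\ 0)$. This point is tight, and its agreement probability is $p'=\frac12+\frac18\cos t\cos(\alpha/2)$. Thus $|p-p'|\le\alpha^2/64$. By (3), its suboptimality is the binary KL divergence, which is at most
$$\frac{(p-p')^2}{p'(1-p')}\le\alpha^4=\varepsilon.$$
The oracle is valid, and its answers do not depend on $N$.

**Step 3: bound the error away from the bump.** Suppose $b(y-4N)=0$. We have $\sin\alpha\le|\sin x_1|+|\sin x_2|+|\sin(x_2-x_1-\alpha)|$ and $\sin\alpha\ge0.84\alpha$. Therefore
$$\|\nabla J\|^2+\Delta\ge\frac{\sin^2x_1+\sin^2x_2+\sin^2(x_2-x_1-\alpha)}{256}\ge\frac{\sin^2\alpha}{768}\ge\frac{\sqrt\varepsilon}{1100}.$$

**Step 4: hide the bump.** Run the algorithm on the model with $b\equiv0$ and the same oracle. Say that a point *touches* $N$ if $|y-4N|\le3/2$. The queries and the output touch at most $T+1$ indices in total, so some index $N$ is touched with probability at most $1/10$. Whenever that index is not touched, the run on model $N$ with the same random seed is identical, and Step 3 applies to its output. ∎

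In this example, update (2) with FPO never leaves the plane $y=0$ if it starts there, for any $\beta$ and $\eta$. Hence realizability cannot replace local repair in Theorem A.7.

## C Additional Details for Masked Diffusion Post-training

*Proof of Theorem 4.1.* We verify the hypotheses of Theorem A.7(ii) and (iii). The letter $C$ denotes finite constants that depend on the instance and on $\theta_0$, but not on $\beta$ or $\eta$.

**Step 1: identify the optimum.** Write $J(\theta)=f(\pi_\theta)$. The function $f$ is strongly concave, with modulus $m=\lambda\min_{o,a}d(o)\pi_{\rm ref}(a|o)$, and tends to $-\infty$ at the boundary of the product of simplices. It therefore has a unique maximizer $\pi_\lambda$, which has full support. The first-order condition is
$$r(o,a)+\lambda\frac{\pi_{\rm ref}(a|o)}{\pi_\lambda(a|o)}=\mathbb E_{\pi_\lambda}[r\mid o]+\lambda\quad\text{for all }o,a.$$
This proves the claim about the reward.

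For a policy $\pi$ of full support, let $\Gamma(\pi)$ be the parameter whose logit vectors are the centered logarithms of the conditional laws of $\pi$. By the chain rule, $p^\omega_{\Gamma(\pi)}=\pi$ for every order $\omega$. So $\Gamma(\pi)$ is a tight representation of $\pi$, and $J^*=f(\pi_\lambda)$.

**Step 2: show that $\Omega$ is compact.** Take $R=J^*-J(\theta_0)+1$ and $\Delta_0=1$. On $\Omega$ the KL term is bounded, so $\pi_\theta(a|o)\ge1/C$ for all $o,a$. It follows that
$$D_\theta(o,a)\le C\Delta(\theta).\tag{10}$$
Thus every ELBO is bounded below. Each ELBO is an average of finitely many nonpositive terms $\log p^\omega_\theta$, so $p^\omega_\theta(a|o)\ge1/C$ as well. Every transition probability is a factor of some $p^\omega_\theta(a|o)$ and is therefore bounded below. Hence the centered logits are bounded, and the closed set $\Omega$ is compact. All functions involved are smooth, so Assumption A.1 holds.

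**Step 3: verify adequacy.** We have
$$G-\nabla J=-\mathbb E_{\rho_\theta}[A\nabla D_\theta]-\lambda\,\mathbb E_{d,\pi_{\rm ref}}[\nabla D_\theta].$$
Each $D_\theta(o,a)$ is nonnegative, is bounded on $\Omega$, and has bounded Hessian within distance one of $\Omega$. The argument in Step 3 of Lemma A.5 gives $\|\nabla D_\theta\|^2\le CD_\theta$. Together with (10), this proves Assumption A.2.

**Step 4: verify local repair.** Take $\theta^\dagger=\Gamma(\pi_\theta)$, which has the same objective value and zero gap. Fix $(o,a)$ and put $t_\omega=p_\theta^\omega(a|o)/\pi_\theta(a|o)$. On $\Omega$ these ratios lie in a compact subset of $(0,\infty)$, and $\mathbb E_\omega[t_\omega]=1$. Hence
$$D_\theta(o,a)=\mathbb E_\omega[t_\omega-1-\log t_\omega]\ge C^{-1}\max_\omega(t_\omega-1)^2.$$
By (10), $\|p_\theta^\omega-\pi_\theta\|\le C\sqrt{\Delta(\theta)}$ for every $\omega$.

Now fix a prompt, a partial response and a masked position $i$. Choose an order $\omega$ that lists the revealed positions first and $i$ next. The corresponding logit vector of $\theta$ equals that of $\Gamma(p_\theta^\omega)$. Since $\Gamma$ is Lipschitz on policies bounded below, $\|\theta-\theta^\dagger\|\le C\sqrt{\Delta(\theta)}$. So Assumption A.3 holds with $\varepsilon_0=0$.

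**Step 5: verify gradient domination.** Let $\phi$ be the projection of $\nabla f(\pi_\theta)$ onto the space of functions that sum to zero over $a$ for each $o$. Strong concavity and the chain rule give
$$J^*-J(\theta)\le\frac{\|\phi\|^2}{2m},\qquad\nabla J(\theta)=\sum_{o,a}\phi(o,a)\nabla\pi_\theta(a|o).$$
We claim that the linear map $\phi\mapsto\sum\phi\,\nabla\pi_\theta$ is injective on this space.

Consider a partial response in which only position $i$ is masked. Let $\nu$ be the model's distribution for that token, and let $a^x$ be the response completed with token $x$. This logit vector is used only in the last sampling step. The corresponding components of the image are therefore a positive multiple of
$$\nu(x)\Big(\phi(o,a^x)-\sum_{x'}\nu(x')\phi(o,a^{x'})\Big),\qquad x\in\mathcal V.$$
If all such components vanish, then changing a single token never changes $\phi(o,\cdot)$. So $\phi(o,\cdot)$ is constant, and hence zero. This proves the claim.

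By compactness, the smallest singular value of the map is bounded away from zero on $\Omega$. Thus $\|\nabla J\|^2\ge\mu(J^*-J)$ on $\Omega$ for some $\mu>0$.

Theorem A.7(iii) now gives strict improvement at every non-optimal iterate, and part (ii) gives geometric decay of $J^*-J$ and $\Delta$. Finally, strong concavity gives $\|\pi_{\theta_k}-\pi_\lambda\|^2\le2(J^*-J(\theta_k))/m$. ∎
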